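# Invariant and Equivariant Graph Layers by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant and equivariant graph networks rest on a theorem of Maron, Ben-Hamu, Shamir and Lipman: the linear layers that commute with renumbering of the nodes have an orthogonal basis indexed by set partitions, and are therefore counted by Bell numbers. The standard proof classifies the orbits of the permutation group on multi-indices.

In this paper we replace that classification by sorting. We write a multi-index as a matrix with one-hot columns. Renumbering the nodes then only reorders the rows, and the non-zero rows are the blocks of a partition, so sorting the rows gives the basis and the dimension together. The proof uses no outside result. It covers all input and output orders and every number of nodes, as well as biases, features and multi-node sets.

## 1 Introduction

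We study linear layers for data attached to tuples of nodes of a graph. The nodes are $[n]=\{1,\dots,n\}$, $n\ge1$, and the data is a tensor $A\in\mathbb R^{n^k}$ with an entry $A_a$ for each multi-index $a\in[n]^k$. Orders $k=0,1,2$ correspond to a scalar, to node values and to edge values.

A permutation $p$ of $[n]$ acts on multi-indices entry by entry. We denote its matrix by $P$, so that $Pe_i=e_{p(i)}$, and define the renumbered tensor $P\star A$ by $(P\star A)_{p(a)}=A_a$. A layer $L:\mathbb R^{n^k}\to\mathbb R^{n^l}$ is *equivariant* if

$$L(P\star A)=P\star L(A)\qquad\text{for all }P\text{ and }A.$$

*Invariant* layers are the case $l=0$.

Maron et al. (2019, Theorem 1) found an explicit orthogonal basis for these linear layers. They give the dimension as $\mathrm b(k)$ in the invariant case and $\mathrm b(2k)$ when $l=k$. Here the Bell number $\mathrm b(\ell)$ counts the partitions of $[\ell]$ into non-empty blocks.

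These counts implicitly assume $n\ge k+l$. For general $n$ the dimension is known to be $\mathrm b_n(k+l)$, where $\mathrm b_n(\ell)$ counts the partitions with at most $n$ blocks (Jones, 1994; Pearce-Crump, 2022). We prove this general form. Note that $\mathrm b_n(\ell)=\mathrm b(\ell)$ for $n\ge\ell$, and $\mathrm b_n(0)=1$.

The proof reads one matrix in two ways. Each weight of a layer is labeled by a $0/1$ matrix whose *columns* specify an input entry and an output entry. The *rows* of the same matrix specify a partition. Equivariance says that the weight does not depend on the order of the rows, so it depends on the partition alone.

The theorem is not new, and its best existing proof is already short. Our contribution is to remove the one step of that proof that calls for a construction, namely building a permutation between two multi-indices with the same equality pattern. Section 4 compares the two proofs step by step.

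## 2 Previous work

We review the existing proofs and then the sources of the ingredients we use.

**Proofs of the characterization.** Node-value layers were treated by Zaheer et al. (2017), and interactions across sets by Hartford et al. (2018). Ravanbakhsh et al. (2017) relate equivariance to parameter sharing. Maron et al. (2019) derive fixed-point equations using Kronecker products and solve them by equality patterns. The same basis had appeared for the partition algebra (Jones, 1994; see Benkart & Halverson, 2017) and for symmetric functions in non-commuting variables (Wolf, 1936; see Rosas & Sagan, 2002).

The simplest general proof we know, and the closest to ours, is Jones's orbit argument, presented for neural layers by Pearce-Crump (2022) and Godfrey et al. (2023). Sauvage et al. (2026) reach the same orbits by averaging over the group and using its multiple transitivity. Sverdlov et al. (2025) treat $k=l=2$ by irreducible representations.

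**Partitions and sorting.** Viewing a partition as labeled balls in unlabeled boxes is classical (Stanley, 2012, §1.9). The set of positions at which a node occurs in a multi-index, which is a row of our matrix, is used by Godfrey et al. (2023) to define the equality pattern. See also the colored set partitions of Thangavelu & Dipper (2023).

Lexicographically sorted $0/1$ matrices represent partitions in integer programming (Kaibel & Pfetsch, 2008), and they encode the block labelings of Pearce-Crump (2022). Sorting as a way to make a function independent of the order of its inputs is standard, and is discussed by Qi et al. (2017). We apply it to the labels of the weights, which solves the fixed-point equations directly.

## 3 Linear invariant and equivariant layers

We begin with edge-value data, $k=l=2$, on $n=4$ nodes. Take the weight with which the input entry $(3,1)$ contributes to the output entry $(3,4)$, and label it by the matrix with columns $e_3,e_1,e_3,e_4$:

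$$X=\begin{pmatrix}0&1&0&0\\0&0&0&0\\1&0&1&0\\0&0&0&1\end{pmatrix}\quad\xrightarrow{\ \text{sort the rows}\ }\quad\begin{pmatrix}1&0&1&0\\0&1&0&0\\0&0&0&1\\0&0&0&0\end{pmatrix}.$$

The non-zero rows are the indicator vectors of $\{1,3\}$, $\{2\}$ and $\{4\}$. Renumbering the nodes changes only the order in which they appear.

In general, put $\ell=k+l$ and let $\mathcal X$ be the set of $n\times\ell$ matrices with entries in $\{0,1\}$ and exactly one $1$ in each column. (For $\ell=0$ it consists of the empty matrix.) Let $E^a$ be the tensor with a $1$ at $a$ and zeros elsewhere. A linear layer $L:\mathbb R^{n^k}\to\mathbb R^{n^l}$ is the same thing as an arbitrary *weight function* $T:\mathcal X\to\mathbb R$, through

$$T(X)=L(E^a)_b,\qquad X=[\,e_{a_1}\cdots e_{a_k}\ e_{b_1}\cdots e_{b_l}\,].\tag{1}$$

We identify $L$ with $T$, and use the standard inner product on weights. The usual parameter-sharing condition takes the following form.

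**Proposition 1.** *A linear layer is equivariant if and only if its weight function satisfies the fixed-point equations*

$$T(PX)=T(X)\qquad\text{for all }X\in\mathcal X\text{ and all permutation matrices }P.\tag{2}$$

*Proof.* By linearity it is enough to test equivariance on the tensors $E^a$. Since $P\star E^a=E^{p(a)}$, entry $p(b)$ of $L(P\star E^a)$ is $T(PX)$. The same entry of $P\star L(E^a)$ is $T(X)$. $\square$

### 3.1 Solving the fixed-point equations by sorting

For a partition $\gamma$ of $[\ell]$ define

$$B^\gamma(X)=\begin{cases}1&\text{if the non-zero rows of }X\text{ are the indicator vectors of the blocks of }\gamma,\\0&\text{otherwise.}\end{cases}\tag{3}$$

Two entries of a multi-index are equal exactly when their columns have the $1$ in the same row. So $B^\gamma$ is the indicator of the equality pattern $\gamma$, which is the basis tensor of Maron et al. (2019).

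**Proposition 2.** *The functions $B^\gamma$, where $\gamma$ has at most $n$ blocks, form an orthogonal basis of the solutions of (2).*

*Proof.* Let $\operatorname{sort}(X)$ be $X$ with its rows in decreasing lexicographic order. Sorting is a reordering of the rows, and its result does not depend on their initial order. Hence (2) is equivalent to

$$T(X)=T(\operatorname{sort}(X))\qquad\text{for all }X\in\mathcal X.\tag{4}$$

A solution is therefore a free choice of one value for each sorted matrix in $\mathcal X$.

A $0/1$ matrix lies in $\mathcal X$ exactly when its rows add up to $(1,\dots,1)$, that is, when its non-zero rows list the blocks of a partition of $[\ell]$. So there is one sorted matrix for each partition $\gamma$ with at most $n$ blocks: its blocks in order, followed by zero rows. Choosing the value $1$ at this matrix and $0$ at the other sorted matrices gives $B^\gamma$. These functions have disjoint supports, so they are orthogonal. $\square$

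The two propositions together give the characterization.

**Theorem 1.** *For all $n\ge1$ and $k,l\ge0$, the equivariant linear layers $\mathbb R^{n^k}\to\mathbb R^{n^l}$ have the orthogonal basis $B^\gamma$, where $\gamma$ ranges over the partitions of $[k+l]$ with at most $n$ blocks. Their dimension is $\mathrm b_n(k+l)$. In particular, the invariant layers have dimension $\mathrm b(k)$ when $n\ge k$, and the equivariant layers $\mathbb R^{n^k}\to\mathbb R^{n^k}$ have dimension $\mathrm b(2k)$ when $n\ge2k$.*

**Biases.** A layer $A\mapsto L(A)+C$, with $L$ linear, is equivariant if and only if $P\star C=C$ for all $P$ and $L$ is equivariant. Necessity follows by setting $A=0$ and subtracting, and sufficiency by adding. The condition on $C$ says that $t\mapsto tC$ is an equivariant layer from order $0$ to order $l$. By Theorem 1, the biases have the basis $B^\lambda$, where $\lambda$ ranges over the partitions of $[l]$ with at most $n$ blocks.

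**Features.** With $d$ input channels and $d'$ output channels, the linear part is a $d'\times d$ array of single-channel layers, and there is a bias for each output channel. Renumbering acts on each channel separately. Testing on inputs supported in one channel shows that the array is equivariant exactly when each of its entries is. This proves:

**Theorem 2.** *The equivariant layers with bias $\mathbb R^{n^k\times d}\to\mathbb R^{n^l\times d'}$ form a space of dimension $dd'\,\mathrm b_n(k+l)+d'\,\mathrm b_n(l)$. A basis consists of a copy of each $B^\gamma$ for every pair of input and output channels, and a copy of each bias $B^\lambda$ for every output channel. For $n\ge k+l$, the dimension is $dd'\,\mathrm b(k)+d'$ when $l=0$, and $dd'\,\mathrm b(2k)+d'\,\mathrm b(k)$ when $l=k$.*

## 4 Examples and comparison

**Edge-value data.** For $k=l=2$ the sorted matrices are listed below by their non-zero rows.

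| Non-zero rows | Sorted matrices | Count |
|---|---|---|
| 1 | 1111 | 1 |
| 2 | 1110/0001, 1101/0010, 1011/0100, 1000/0111, 1100/0011, 1010/0101, 1001/0110 | 7 |
| 3 | 1100/0010/0001, 1010/0100/0001, 1001/0100/0010, 1000/0110/0001, 1000/0101/0010, 1000/0100/0011 | 6 |
| 4 | 1000/0100/0010/0001 | 1 |

This gives the familiar $15$ layers for $n\ge4$. For $n=1,2,3$ the matrix has too few rows to hold them all, and the dimensions are $1$, $8$ and $14$.

**Comparison with the orbit proof.** Both proofs start from Proposition 1 in some notation. Written in full, the orbit proof then establishes four statements.

1. The fixed tensors of a permutation action have the orbit indicators as a basis.
2. Multi-indices in the same orbit have the same equality pattern.
3. Multi-indices $c,c'$ with the same pattern lie in the same orbit. For this one defines the map $c_j\mapsto c'_j$, checks that it is well defined, checks that it is injective, and extends it to a permutation of $[n]$.
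4. The patterns that occur are the partitions with at most $n$ blocks.

Our proof keeps the fourth statement, as the description of the sorted matrices. It replaces the first three by the equivalence of (2) and (4).

The third statement is a consequence of the theorem, so every proof must account for it somehow. Here the needed permutation is the one that sorts $n$ rows, and it exists whatever the rows are. Repeated indices need no check because they share a row, and unused nodes need no extension step because they are zero rows. The only facts used are that a finite list can be sorted and that the result does not depend on the initial order.

## 5 Generalization to multi-node sets

Finally, consider $m$ node sets of sizes $n_1,\dots,n_m$, renumbered independently by $P_1,\dots,P_m$. Suppose the input has $k_i$ indices in the $i$-th set and the output has $l_i$. As in (1), a weight is labeled by matrices $X_1,\dots,X_m$ with one-hot columns, where $X_i$ has size $n_i\times(k_i+l_i)$. Testing on unit tensors as in Proposition 1 turns equivariance into

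$$T(P_1X_1,\dots,P_mX_m)=T(X_1,\dots,X_m).$$

The $P_i$ are independent, so each matrix can be sorted separately, and this condition is equivalent to

$$T(X_1,\dots,X_m)=T(\operatorname{sort}(X_1),\dots,\operatorname{sort}(X_m)).$$

A solution is a free choice of one value for each tuple of sorted matrices. By Section 3.1 these tuples correspond to tuples $(\gamma_1,\dots,\gamma_m)$, where $\gamma_i$ is a partition of $[k_i+l_i]$ with at most $n_i$ blocks. Choosing $1$ at one tuple and $0$ at the others gives

$$B^{\gamma_1,\dots,\gamma_m}(X_1,\dots,X_m)=\prod_{i=1}^m B^{\gamma_i}(X_i),\tag{5}$$

and these functions have disjoint supports. We have shown:

**Theorem 3.** *The equivariant linear layers $\mathbb R^{n_1^{k_1}\times\cdots\times n_m^{k_m}}\to\mathbb R^{n_1^{l_1}\times\cdots\times n_m^{l_m}}$ have the orthogonal basis (5) and dimension $\prod_{i=1}^m\mathrm b_{n_i}(k_i+l_i)$. If $n_i\ge k_i+l_i$ for all $i$, this equals $\prod_{i=1}^m\mathrm b(k_i+l_i)$. The invariant layers are the case $l_1=\dots=l_m=0$.*
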